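\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\boxslash}{\mathbin{\begin{picture}(9,5)\put(2,0){\framebox(5,5){$\smallsetminus$}}\end{picture}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}

\title{Gaussian Signals and the Free Deconvolution Formula for Information-Plus-Noise Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that independent Gaussian noise is added to a large rectangular matrix whose Gram matrix converges almost surely, in moments, to a compactly supported law. Ryan and Debbah showed that the limiting moments undergo a plain shift once the Marchenko--Pastur law has been freely deconvolved from them. A short proof of this theorem is given. When the signal is itself Gaussian, the shift is just the addition of covariances. The general case follows from this one by inverting a finite matrix, and almost sure convergence comes out of the same identity. No asymptotic freeness theorem or analytic transform is used.
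\end{abstract}

\section{Introduction}

Free probability describes the spectra of many large random matrices which occur in statistics and signal processing. A basic model in these fields is the \emph{information-plus-noise matrix}
\begin{equation}\label{model}
  W_n=\frac1N(R_n+\sigma X_n)(R_n+\sigma X_n)^*.
\end{equation}
The signal $R_n$ and the noise $X_n$ are independent $n\times N$ random matrices, $\sigma\ge0$ is fixed, and $N=N(n)$ satisfies
\[
  c_n:=\frac nN\longrightarrow c\in[0,\infty).
\]
Write $\mu_c$ for the Marchenko--Pastur law, $\boxplus$ for additive free convolution and $\boxslash$ for multiplicative free deconvolution. The purpose of this paper is to give a simple proof of the following theorem of Ryan and Debbah~\cite[Theorem~1.1]{RD}.

\begin{teo}\label{main}
Let the entries of $X_n$ be i.i.d.\ Gaussian with mean $0$ and variance $1$. Suppose that, almost surely, the empirical eigenvalue distribution of $\Gamma_n=\frac1NR_nR_n^*$ converges in moments to a compactly supported probability measure $\mu_\Gamma$. Then, almost surely, that of $W_n$ converges in moments to a compactly supported probability measure $\mu_W$, which is uniquely determined by the identity of moment sequences
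\begin{equation}\label{maineq}
  \mu_W\boxslash\mu_c=(\mu_\Gamma\boxslash\mu_c)\boxplus\mu_{\sigma^2I}.
\end{equation}
\end{teo}

A few comments on the statement are in order. Convergence in moments is called convergence in distribution in~\cite{RD}. As there, deconvolution acts on moment sequences, and $\mu_\Gamma\boxslash\mu_c$ need not be a measure. No bound on the operator norm of $\Gamma_n$ is assumed. The noise in~\cite{RD} is standard complex Gaussian, that is, its real and imaginary parts are independent with variance $\frac12$. This is the case treated in section~\ref{proof}. A supplement extends the conclusion to real and non-circular Gaussian noise.

Several proofs are known. The original one extends almost sure asymptotic freeness to matrices which are bounded only in Schatten norms, and continues with a cumulant computation for $R$-diagonal elements. Dozier and Silverstein~\cite{DS} had earlier characterized the weak limit by an equation for its Stieltjes transform, which is converted into~\eqref{maineq} in~\cite[Section~4]{RD}. Benaych-Georges~\cite{BG08,BG10} gave shorter derivations of the formula. They consist of computations with inverse functions, and rest on the limit theorem for sums of rectangular matrices and the rectangular $R$-transform of~\cite{BG09}. The limit can also be reached dynamically, through moment recursions and a differential equation for the Stieltjes transform; see Voit and Woerner~\cite{VW}. These works go beyond theorem~\ref{main} in various directions, such as other noise laws or unbounded supports, which are not pursued here.

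In the proof below no moment or transform of an information-plus-noise matrix is computed. If the columns of $R_n$ are independent centered Gaussian vectors with covariance $\Theta$, then those of $R_n+\sigma X_n$ have covariance $\Theta+\sigma^2I$, and this explains~\eqref{maineq} for such signals. That much is noted in~\cite[Section~4]{RD}, following Rao and Edelman~\cite{RE}, as a check on the theorem. Our point is that \emph{this special case implies the general one}. By symmetry, averaging over the noise is a linear map on a finite-dimensional space of polynomials in traces, and Gaussian signals suffice to determine this map. The result is an exact form of~\eqref{maineq} for finite matrices (theorem~\ref{exact}).

The ingredients have precedents. The moment formula for Wishart matrices is classical~\cite{GLM,NS}. Ryan, Masucci, Yang and Debbah~\cite{RMYD} invert it to obtain a finite-dimensional deconvolution, and treat additive noise by a separate expansion over partial permutations. Operators on trace polynomials with a multiplicative leading term were used for unitary Brownian motion by Driver, Hall and Kemp~\cite{DHK} and by C\'ebron~\cite{Ce}. For $n=1$, the identity~\eqref{intertwine} below is an intertwining by a gamma variable, akin to those of Carmona, Petit and Yor~\cite{CPY}. We have not found the reduction of theorem~\ref{main} to Gaussian signals in the literature.

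Section~\ref{prelim} fixes notation and states the textbook facts which are needed. Theorem~\ref{main} is proved in section~\ref{proof}. Section~\ref{other} contains the supplement on other Gaussian entries, and section~\ref{further} mentions two possible extensions.

\section{Notation and preliminaries}\label{prelim}

We write $\tr$ for the normalized trace on $n\times n$ matrices, and $Z$ for an $n\times N$ matrix of independent standard complex Gaussians divided by $\sqrt N$. The moment sequence of a measure $\mu$ is $m(\mu)=(m_1(\mu),m_2(\mu),\dots)$. The law $\mu_c$ has free cumulants $c^{k-1}$ and is carried by $[0,(1+\sqrt c)^2]$; in particular $\mu_0=\delta_1$.

For a real sequence $x=(x_1,x_2,\dots)$, with $x_0=1$, put
\begin{equation}\label{maps}
  \Phi_c(x)_k=\sum_{\pi\in NC(k)}c^{\#\pi-1}\prod_{V\in\pi}x_{|V|},
  \qquad
  \tau(x)_k=\sum_{j=0}^k\binom kj\sigma^{2(k-j)}x_j .
\end{equation}
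Here $NC(k)$ is the set of noncrossing partitions of $\{1,\dots,k\}$, and $\#\pi$ is the number of blocks. These maps are the operations $\boxtimes\,\mu_c$ and $\boxplus\,\mu_{\sigma^2I}$ written in terms of moments: the first is the moment formula for a product of free variables~\cite[Theorem~14.4]{NS}, and the second is translation by $\sigma^2$. Since $\Phi_c(x)_k$ is $x_k$ plus a polynomial in $c,x_1,\dots,x_{k-1}$, the map $\Phi_c$ has an inverse of the same form. This inverse is $\boxslash\,\mu_c$. Equation~\eqref{maineq} therefore reads
\begin{equation}\label{goal}
  m(\mu_W)=\Psi_c(m(\mu_\Gamma)),\qquad\text{where }\Psi_c=\Phi_c\circ\tau\circ\Phi_c^{-1}.
\end{equation}

Give $x_k$ weight $k$, and let $\cP_d$ be the finite-dimensional space of real polynomials in $x_1,x_2,\dots$ of weight at most $d$. On $\cP_d$ define the linear maps
\[
  L_cf=f\circ\Phi_c,\qquad Tf=f\circ\tau .
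\]
The map $L_c$ is invertible and continuous in $c$, and $L_c^{-1}TL_cf=f\circ\Psi_c$. For an $n\times n$ matrix $B\ge0$ write
\[
  f[B]=f(\tr B,\tr B^2,\dots),\qquad\text{so that}\quad (Tf)[B]=f[B+\sigma^2I].
\]
Jensen's inequality gives $\tr B^j\le(\tr B^d)^{j/d}$ for $j\le d$. Hence
\begin{equation}\label{bound}
  |f[B]|\le\|f\|\,(1+\tr B^d)\qquad(f\in\cP_d),
\end{equation}
where $\|f\|$ is the sum of the absolute values of the coefficients of $f$.

We use the fundamental theorem on symmetric polynomials in the following form~\cite[Section~I.2]{Ma}. A symmetric polynomial of degree at most $d$ is a polynomial of weight at most $d$ in the power sums, and the first $n$ power sums of $n$ variables are algebraically independent. In particular, for $n\ge d$, an element $f\in\cP_d$ is determined by its values $f[\Theta]$ on diagonal matrices $\Theta\ge0$.

Finally, let $\#\pi$ also denote the number of cycles of a permutation $\pi\in S_k$. Then $\ell(\pi)=k-\#\pi$ is the least number of transpositions with product $\pi$. We need Biane's description of noncrossing partitions (\cite{Bi}, \cite[Lecture~23]{NS}).

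\begin{lem}\label{biane}
Let $\gamma=(1\,2\,\cdots\,k)$. Sending a permutation to its partition into cycles is a bijection from $\{\pi\in S_k:\ell(\pi)+\ell(\pi^{-1}\gamma)=\ell(\gamma)\}$ onto $NC(k)$.
\end{lem}

\section{Proof of theorem~\ref{main}}\label{proof}

In this section the noise is standard complex Gaussian. We state two results, deduce theorem~\ref{main} from them, and then prove them. Constants $C$ do not depend on $n$ or on the matrices involved.

The first result is the standard moment expansion of a Wishart matrix. It says that passing from a covariance matrix to a sample covariance matrix is a finite version of $\boxtimes\,\mu_c$.

\begin{lem}\label{wishart}
Fix $d$. There are linear maps $K_n=L_{c_n}+O(n^{-2})$ on $\cP_d$ such that
\[
  \E f[\Theta^{1/2}ZZ^*\Theta^{1/2}]=(K_nf)[\Theta]
\]
for all $f\in\cP_d$ and all diagonal $n\times n$ matrices $\Theta\ge0$.
\end{lem}

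Since $K_n\to L_c$, the map $K_n$ is invertible for large $n$. The second result is the finite version of~\eqref{goal}.

\begin{teo}\label{exact}
Let $n\ge d$ be so large that $K_n$ is invertible. For every $f\in\cP_d$ and every deterministic $n\times N$ matrix $A$,
\[
  \E f[(A+\sigma Z)(A+\sigma Z)^*]=(K_n^{-1}TK_nf)[AA^*].
\]
\end{teo}

Theorem~\ref{main} now follows in two steps.

\medskip\noindent\emph{Convergence of the moments.}
Matrix inversion is smooth near $L_c$, so lemma~\ref{wishart} gives
\[
  K_n^{-1}TK_nf=L_{c_n}^{-1}TL_{c_n}f+O(n^{-2})=f\circ\Psi_{c_n}+O(n^{-2}).
\]
Apply theorem~\ref{exact} with $A=R_n/\sqrt N$, conditionally on $R_n$. By~\eqref{bound}, for fixed $f\in\cP_d$ and large $n$,
\begin{equation}\label{mean}
  \bigl|\E(f[W_n]\mid R_n)-(f\circ\Psi_{c_n})[\Gamma_n]\bigr|\le Cn^{-2}(1+\tr\Gamma_n^d).
\end{equation}
Fix $k$, and put $h_n=(x_k\circ\Psi_{c_n})[\Gamma_n]$ and $M_n=1+\tr\Gamma_n^{2k}$. Taking $f=x_k$ and $f=x_k^2$ in~\eqref{mean}, we see that $\tr W_n^k$ has conditional mean $h_n+O(n^{-2}M_n^{1/2})$ and conditional second moment $h_n^2+O(n^{-2}M_n)$. Also $|h_n|\le CM_n^{1/2}$ by~\eqref{bound}. Thus
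\begin{equation}\label{L2}
  \E\bigl((\tr W_n^k-h_n)^2\mid R_n\bigr)\le Cn^{-2}M_n .
\end{equation}
The variables $(\tr W_n^k-h_n)^2/M_n$ therefore have summable expectations, and so tend to $0$ almost surely. By hypothesis, almost surely $M_n$ stays bounded and $h_n$ converges to $w_k:=\Psi_c(m(\mu_\Gamma))_k$. Hence, almost surely, $\tr W_n^k\to w_k$ for every $k$.

\medskip\noindent\emph{Compact support.}
The case $R_n=0$, $\sigma=1$ of the first step shows that $\tr(\frac1NX_nX_n^*)^k\to\Phi_c(1,1,\dots)_k=m_k(\mu_c)$. If $\mu_\Gamma$ is carried by $[0,b]$, the triangle inequality for the Schatten $2k$-norm gives in the limit
\[
  w_k^{1/2k}\le m_k(\mu_\Gamma)^{1/2k}+\sigma\,m_k(\mu_c)^{1/2k}\le\sqrt b+\sigma(1+\sqrt c)=:a .
\]
Fix an outcome for which all moments converge. The eigenvalue distributions of $W_n$ are then tight, and every power is uniformly integrable, so a weak limit point $\mu_W$ exists and has moments $w_k$. As $w_k\le a^{2k}$ for all $k$, it is carried by $[0,a^2]$, and is therefore determined by its moments. This proves~\eqref{goal} and the uniqueness of $\mu_W$. \qed

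\subsection{The proof of lemma~\ref{wishart}}

For $\gamma\in S_k$ let $x_\gamma=\prod_Vx_{|V|}$, where $V$ runs over the cycles of $\gamma$. With one $\gamma$ for each cycle type and $0\le k\le d$, these monomials form a basis of $\cP_d$. If $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$, then
\[
  x_\gamma[\Theta^{1/2}ZZ^*\Theta^{1/2}]
  =n^{-\#\gamma}\sum_{i_1,\dots,i_k=1}^n\ \sum_{j_1,\dots,j_k=1}^N\ \prod_{t=1}^k\theta_{i_t}Z_{i_tj_t}\overline{Z_{i_{\gamma(t)}j_t}} .
\]
By Wick's formula the expectation is a sum over all ways of matching the factors $Z$ with the factors $\overline Z$. Index the matchings by $\pi\in S_k$, where the $t$-th $Z$ is matched with the $\gamma^{-1}\pi(t)$-th $\overline Z$. Such a matching has weight $N^{-k}$, and forces $i$ to be constant on the cycles of $\pi$ and $j$ on those of $\gamma^{-1}\pi$. It contributes $n^{\#\pi-\#\gamma}N^{-\ell(\pi^{-1}\gamma)}x_\pi[\Theta]$. The required identity thus holds with
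\[
  K_nx_\gamma=\sum_{\pi\in S_k}c_n^{\ell(\pi^{-1}\gamma)}\,n^{-e(\pi)}\,x_\pi,
  \qquad e(\pi)=\ell(\pi)+\ell(\pi^{-1}\gamma)-\ell(\gamma).
\]
The integer $e(\pi)$ is nonnegative since $\ell$ is subadditive, and even since $(-1)^\ell$ is the sign. So the terms with $e(\pi)\ne0$ are $O(n^{-2})$.

If $e(\pi)=0$, then $\gamma$ is obtained from $\pi$ by $\ell(\pi^{-1}\gamma)=\#\pi-\#\gamma$ transpositions. Each of them must merge two cycles, so $\pi$ preserves every cycle of $\gamma$. For permutations with this property, $e$ is additive over the cycles of $\gamma$. By lemma~\ref{biane}, the terms with $e(\pi)=0$ thus correspond to a choice of one noncrossing partition of each cycle $V$ of $\gamma$. Their coefficients are $c_n^{\#\pi-\#\gamma}$, so by~\eqref{maps} they add up to $\prod_V\Phi_{c_n}(x)_{|V|}=L_{c_n}x_\gamma$. \qed

\subsection{The proof of theorem~\ref{exact}}

Let $G(A)=\E f[(A+\sigma Z)(A+\sigma Z)^*]$. The law of $Z$ is invariant under unitary multiplication on either side, so $G(UAV)=G(A)$ for unitary $U$ and $V$. Take $A$ rectangular diagonal, with real diagonal entries $s_1,\dots,s_{\min(n,N)}$. Then $G(A)$ is a polynomial of degree at most $2d$ in the $s_i$, and it is unchanged by permutations and sign changes. It is therefore a symmetric polynomial of degree at most $d$ in the $s_i^2$, whose power sums are $n\tr(AA^*)^j$. By the singular value decomposition, there is a $g\in\cP_d$ with
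\[
  G(A)=g[AA^*]\qquad\text{for all }A.
\]

To find $g$, take the Gaussian signal $A=\Theta^{1/2}Z'$, where $\Theta\ge0$ is diagonal and $Z'$ is an independent copy of $Z$. Variances add, so $\Theta^{1/2}Z'+\sigma Z$ has the same law as $(\Theta+\sigma^2I)^{1/2}Z$. Using lemma~\ref{wishart} twice,
\begin{equation}\label{intertwine}
  (K_ng)[\Theta]=\E\,G(\Theta^{1/2}Z')=(K_nf)[\Theta+\sigma^2I]=(TK_nf)[\Theta].
\end{equation}
Since $\Theta$ is arbitrary and $n\ge d$, this says that $K_ng=TK_nf$. \qed

\section{Real and non-circular Gaussian noise}\label{other}

The proof is complete for the noise considered in~\cite{RD}. A routine comparison extends it to entries $\xi$ with any centered Gaussian law on $\mathbb C=\mathbb R^2$ such that $\E|\xi|^2=1$. Real Gaussian entries are included.

Condition on $A=R_n/\sqrt N$, fix $k$, and keep $h_n$ and $M_n$ as above. With $Z$ independent of $X_n$, put
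\[
  Y_s=A+\sigma\bigl(\sqrt{1-s}\,Z+\sqrt{s/N}\,X_n\bigr),\qquad 0\le s\le1 .
\]
The matrix $X_n/\sqrt N$ has the law of $\alpha Z+\beta\overline Z$ for some constants with $|\alpha|^2+|\beta|^2=1$. The Schatten triangle inequality and lemma~\ref{wishart} with $\Theta=I$ therefore give $\E\tr(Y_sY_s^*)^j\le CM_n$ for $j\le2k$, uniformly in $s$.

Let $B=YY^*$, $F(Y)=\tr B^k$, and let $\partial_{ij}$ be the Wirtinger derivative with respect to $Y_{ij}$. Then
\[
  \partial_{ij}F=\frac kn(Y^*B^{k-1})_{ji},\qquad
  \partial_{ij}^2F=\frac kn\sum_{p+q=k-2}(Y^*B^p)_{ji}(Y^*B^q)_{ji},
\]
and consequently
\[
  \sum_{i,j}|\partial_{ij}F|^2=\frac{k^2}n\tr B^{2k-1},\qquad
  \sum_{i,j}|\partial_{ij}^2F|\le k\sum_{p=0}^{k-2}\tr B^{2p+1}.
\]
Gaussian integration by parts and the Gaussian Poincar\'e inequality give, respectively,
\begin{align*}
  \frac d{ds}\E F(Y_s)&=\frac{\sigma^2}N\operatorname{Re}\Bigl(\E(\xi^2)\sum_{i,j}\E\,\partial_{ij}^2F(Y_s)\Bigr)=O(n^{-1}M_n),\\
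  \operatorname{Var}F(Y_1)&\le\frac{4\sigma^2}N\sum_{i,j}\E|\partial_{ij}F(Y_1)|^2=O(n^{-2}M_n).
\end{align*}
Now $F(Y_1)=\tr W_n^k$, and $\E F(Y_0)=h_n+O(n^{-2}M_n)$ by~\eqref{mean}. Hence~\eqref{L2} holds with $M_n^2$ in place of $M_n$. Dividing by $M_n^2$ and summing as before, we find that $\tr W_n^k$ converges almost surely to the same limit $w_k=m_k(\mu_W)$.

\section{Further work}\label{further}

The proof of theorem~\ref{exact} uses two properties of the noise: its invariance under unitary multiplication, and the addition of covariances. Both persist for noise of the form $U\Sigma^{1/2}Z$, with $\Sigma\ge0$ and $U$ an independent Haar unitary. The same method may therefore give a direct matrix proof, for compactly supported laws, of the relation between rectangular and additive free convolution found in~\cite{BG10}. Non-Gaussian noise, as in~\cite{DS}, lacks the invariance and would need a further comparison argument. Neither extension is carried out here.

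\end{document}
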